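# Sign Certificates for Pareto Invariant Risk Minimization: A Short Proof of the Sample Complexity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto Invariant Risk Minimization (PAIR) balances the Empirical Risk Minimization (ERM) loss against several Out-of-Distribution (OOD) losses. Its main theorem, due to Chen et al. (2023), bounds the number of samples needed to find a near-optimal balanced predictor. The existing proof estimates every loss of every predictor and then propagates the errors twice: i) through the constraints, and ii) through the objective. We show that both steps can be removed. We list *tests* whose sample means, if positive, give the conclusion directly, and we control their signs by one application of Markov's inequality. The proof relies on no cited result, including Hoeffding's inequality. It keeps the original assumptions and constants, and lowers the factor $2(m+1)|\mathcal F|$ inside the logarithm to $|\mathcal F|+2m+1$.

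## 1 Introduction

OOD objectives such as IRMv1 (Arjovsky et al., 2019) and V-REx (Krueger et al., 2021) often compete with the ERM loss. PAIR (Chen et al., 2023) assigns each loss a preference weight and seeks the best predictor whose weighted losses are nearly equal. The statistical guarantee for this scheme is their Theorem 4.1, stated formally as their Theorem E.4.

The existing proof establishes more than this guarantee needs. It shows that all losses are accurately estimated, and that the sample recovers the entire feasible set. However, the output is unharmed if a poor predictor looks even worse on the sample, or if a suboptimal feasible predictor is rejected. This suggests a question:

> *Which facts about the sample suffice to make its minimizer a good predictor?*

It suffices that one optimum stays feasible and that each bad predictor is excluded for one reason, chosen in advance. We express these facts as the positivity of at most $|\mathcal F|+2m+1$ sample means (Sec. 3). The complete proof is in Appendix A.1. Independently, we also shorten the proof of the companion proposition of Chen et al. on two-bit environments (Sec. 4).

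## 2 Background and related work

**Problem setup.** Let $\mathcal F$ be a finite class of predictors, and let $Z_1,\dots,Z_n$ be i.i.d. copies of an example $Z=(X,Y)$. There are an ERM loss $\ell_0$ and $m\ge1$ OOD losses $\ell_1,\dots,\ell_m$, with positive preferences $p_0,\dots,p_m$ and $p_{\max}=\max_i p_i$. Write
$$\mathcal L_i(f)=\mathbb E\,\ell_i(f,Z),\qquad \widehat{\mathcal L}_i(f)=\frac1n\sum_{t=1}^n\ell_i(f,Z_t).$$
For a tolerance $\epsilon>0$, the population problem is
$$\min_{f\in\mathcal F}\mathcal L_0(f)\quad\text{s.t.}\quad |p_i\mathcal L_i(f)-p_j\mathcal L_j(f)|\le\epsilon\quad\forall i\ne j.\tag{1}$$
We call $f$ *feasible* if it satisfies these constraints. The *empirical problem* and *empirical feasibility* are defined with $\widehat{\mathcal L}$ in place of $\mathcal L$. As in Chen et al., the margin is
$$\delta=\min_{f\in\mathcal F,\ i\ne j}\Big|\,|p_i\mathcal L_i(f)-p_j\mathcal L_j(f)|-\epsilon\,\Big|.\tag{2}$$

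**Proofs by uniform convergence.** The only earlier proof of the theorem known to us is the original one. It follows the pattern of Ahuja et al. (2021, Proposition 2) for IRM: recover the feasible set exactly, then apply the usual ERM analysis for representative samples (Shalev-Shwartz & Ben-David, 2014). Wang & Ahmed (2008) likewise approximate the whole feasible set under expectation constraints.

**Selection from a finite set.** Excluding bad candidates one at a time is an established idea in stochastic optimization, and we borrow it. Kleywegt et al. (2002) compare each bad candidate with a fixed better one. Hunter & Pasupathy (2013) obtain asymptotic rates under stochastic constraints by separating the rejection of the optimum from the acceptance of a rival. The closest finite-sample argument is that of Chen & Luedtke (2022, Theorem 8), which charges one event to each infeasible or suboptimal candidate. Their constraints hold almost surely, so the optimum is automatically feasible on the sample. In Eq. 1 this has to be proved.

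**Concentration by betting.** Our probabilistic lemma is a special case of Hoeffding (1963, Theorem 1). We prove it by the classical chord argument, applied to a gambler's capital in the style of Waudby-Smith & Ramdas (2024). We claim no novelty for the lemma. Our contribution is the direct reduction of the PAIR theorem to it.

## 3 Sign Certificates for PAIR

### 3.1 Constructing the Certificate

**Keeping one optimum.** A predictor is feasible exactly when its weighted losses fit in a window of length $\epsilon$. Fix an optimum $f^*$ and center such a window on the range of its weighted population losses. Staying inside this window takes $2(m+1)$ inequalities, whereas the pairwise constraints take $m(m+1)$.

**Excluding the bad predictors.** An infeasible predictor is excluded by one violated constraint. A feasible predictor with a large loss is excluded by one comparison with $f^*$.

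After scaling, all these inequalities hold in the population with slack at least $\delta$, so one bound covers them all.

**Theorem 3.1.** (Informal) *Suppose that all losses are bounded by $L_{\max}$ in absolute value and that $\delta>0$. If*
$$n\ge\frac{32L_{\max}^2p_{\max}^2}{\delta^2}\log\frac{|\mathcal F|+2m+1}{\gamma},$$
*then with probability at least $1-\gamma$, every empirical solution is feasible and has ERM loss within $\delta/(2p_{\max})$ of the optimum of Eq. 1.*

Appendix A.1 gives the formal statement and proof. Like the formal theorem of Chen et al., it concerns exact solutions of the empirical problem.

### 3.2 Comparison with the Existing Proof

Table 1 compares the steps of the two proofs. The error propagation in the last two rows disappears because each test is already the inequality needed on the sample.

*Table 1: Steps in the two proofs.*

| Step | Chen et al. (2023) | This paper |
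|---|---|---|
| Concentration | Two-sided Hoeffding inequality, cited | One sign bound, proved here |
| One-sided events | $2(m+1)\lvert\mathcal F\rvert$ | At most $\lvert\mathcal F\rvert+2m+1$ |
| Equality of the feasible sets | Their Lemma 2: two inclusions by triangle inequalities | Not needed |
| Transfer of empirical optimality | A chain through two estimation errors | Not needed |

The remaining probabilistic step is inherent in the theorem. As remarked in Appendix A.1, the original theorem for two predictors already implies the exponential sign bound, up to a factor of 8.

## 4 Recovering Invariance in Two-Bit Environments

Chen et al. motivate their choice of OOD losses by the two-bit environments, on which the IRMv1 constraint alone can fail (Kamath et al., 2021).

**Proposition 1.** (Informal; Chen et al., 2023) *In the two-bit environments, the odd predictors that satisfy both the IRMv1 and the V-REx constraints are exactly the invariant predictors of IRM.*

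The original proof solves a separate system of equations for each of the square and logistic losses. Appendix A.2 treats them together: the constraints force a strictly decreasing function of $Yf(X)$ to have the same mean in every environment, which rules out any weight on the spurious bit.

## 5 Conclusion

The sample complexity theorem of PAIR follows from the signs of a short list of sample means. The resulting proof is self-contained, needs neither uniform convergence nor recovery of the feasible set, and gives a slightly stronger bound.

## Appendix A: Theoretical Discussions

### A.1 Proof for Theorem 3.1

We begin with the sign bound, and then state and prove the formal theorem.

**Lemma 1.** *Let $W_1,\dots,W_n$ be i.i.d. with $|W_t|\le1$ and $\mathbb EW_t\ge\theta>0$. Then $\Pr[\sum_tW_t\le0]\le e^{-n\theta^2/2}$.*

*Proof.* If $\theta=1$, then $W_t=1$ almost surely, so assume $\theta<1$. On $[-1,1]$, the concave function $\log(1-\theta w)$ lies above its chord:
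$$\log(1-\theta w)\ \ge\ \frac12\log(1-\theta^2)-\frac w2\log\frac{1+\theta}{1-\theta}.$$
Hence $\sum_tW_t\le0$ implies $\prod_t(1-\theta W_t)\ge(1-\theta^2)^{n/2}$. This product is positive, and by independence its mean is at most $(1-\theta^2)^n$. Markov's inequality bounds the probability by $(1-\theta^2)^{n/2}\le e^{-n\theta^2/2}$. ∎

**Assumption A.1.** There is a constant $L_{\max}>0$ with $|\ell_i(f,z)|\le L_{\max}$ for all $i,f,z$.

**Theorem A.2.** *Let $\epsilon>0$ and $\gamma\in(0,1)$. Suppose that Assumption A.1 holds, that $\delta>0$, and that $f^*$ solves Eq. 1. If*
$$n\ge\frac{32L_{\max}^2p_{\max}^2}{\delta^2}\log\frac{|\mathcal F|+2m+1}{\gamma},\tag{3}$$
*then with probability at least $1-\gamma$ the empirical problem has a solution, and every such solution $\hat f$ is feasible and satisfies*
$$\mathcal L_0(f^*)\le\mathcal L_0(\hat f)\le\mathcal L_0(f^*)+\frac{\delta}{2p_{\max}}.\tag{4}$$

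*Proof.* By Eq. 2, the numbers $p_i\mathcal L_i(f^*)$ differ pairwise by at most $\epsilon-\delta$. They therefore lie in $[a+\delta/2,\ a+\epsilon-\delta/2]$ for some $a$. Define the following *tests*, which are functions of $z$ fixed before sampling.

(i) For each $i$, take
$$2\big(p_i\ell_i(f^*,z)-a\big)\qquad\text{and}\qquad 2\big(a+\epsilon-p_i\ell_i(f^*,z)\big).$$

(ii) For each infeasible $f$, use Eq. 2 to choose one pair with $p_i\mathcal L_i(f)-p_j\mathcal L_j(f)\ge\epsilon+\delta$, and take
$$p_i\ell_i(f,z)-p_j\ell_j(f,z)-\epsilon.$$

(iii) For each feasible $f$ with $\mathcal L_0(f)>\mathcal L_0(f^*)+\delta/(2p_{\max})$, take
$$2p_{\max}\big(\ell_0(f,z)-\ell_0(f^*,z)\big).$$

There are at most $2(m+1)+|\mathcal F|-1$ tests, and each has mean at least $\delta$.

Put $C=4L_{\max}p_{\max}$. The tests in (iii) take values in $[-C,C]$. Every other test takes values in an interval of length $C$, so it is either positive everywhere or also confined to $[-C,C]$. By Lemma 1 with $\theta=\delta/C$, each test has a nonpositive sample mean with probability at most $e^{-n\delta^2/(2C^2)}$. By the union bound and Eq. 3, all the sample means are positive with probability at least $1-\gamma$.

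On this event, (i) places every $p_i\widehat{\mathcal L}_i(f^*)$ in $(a,a+\epsilon)$. Thus $f^*$ is empirically feasible, and an empirical solution exists. The predictors in (ii) are empirically infeasible, and those in (iii) have a larger $\widehat{\mathcal L}_0$ than $f^*$. No empirical solution $\hat f$ can be of either kind, so $\hat f$ is feasible and obeys the upper bound in Eq. 4. The lower bound is the optimality of $f^*$. ∎

**Remarks.** *Full strength.* Theorem E.4 of Chen et al. asserts Eq. 4 under the same assumptions, with $2(m+1)|\mathcal F|$ inside the logarithm. It follows from Theorem A.2 because $|\mathcal F|+2m+1\le2(m+1)|\mathcal F|$. All solutions of Eq. 1 share the same value of $\mathcal L_0$, so Eq. 4 holds for all of them at once. If Eq. 1 has no solution, the original statement is vacuous.

*The theorem contains the sign bound.* Let $|W|\le1$ and $\mathbb EW>\theta>0$. Take
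$$\mathcal F=\{f_+,f_-\},\quad m=1,\quad p_0=p_1=1,\quad \ell_0(f_\pm,W)=\ell_1(f_\pm,W)=\mp W,\quad \epsilon=4\theta.$$
Both predictors are feasible and empirically feasible, $\delta=4\theta$, and $f_-$ has excess loss $2\,\mathbb EW>\delta/2$. Whenever $\sum_tW_t\le0$, the predictor $f_-$ is an empirical solution and Eq. 4 fails. The original theorem therefore yields $\Pr[\sum_tW_t\le0]\le8e^{-n\theta^2/2}$.

### A.2 Proof for Proposition 1

**Setting.** Let $Y,A,B$ be independent signs that equal $-1$ with probabilities $1/2,\alpha,\beta$, and let $X=(YA,YB)$. Fix $\alpha\in(0,1)$, and let $\mathcal E$ be a set of at least two values of $\beta\in(0,1)$. The risk in environment $\beta$ is $R_\beta(f)=\mathbb E\,g(Yf(X))$, where $g(t)=(1-t)^2/2$ for the square loss and $g(t)=\log(1+e^{-t})$ for the logistic loss. Define three sets of predictors:

- $\mathcal I_X$ (V-REx): $R_\beta(f)$ is the same for all $\beta\in\mathcal E$.
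- $\mathcal I_{\mathcal S}$ (IRMv1): $\frac{d}{ds}R_\beta(sf)|_{s=1}=0$ for all $\beta\in\mathcal E$.
- $\mathcal I$ (IRM): $f=w\circ\varphi$ for some featurizer $\varphi$ and some $w$ that minimizes $R_\beta(\bar w\circ\varphi)$ over all real-valued $\bar w$, for every $\beta\in\mathcal E$.

The function $r(u)=\mathbb E\,g(uA)$ is strictly convex and tends to infinity as $|u|\to\infty$. Let $u^*$ be its minimizer. The following is the formal result (Chen et al., 2023, Proposition 3), stated for any such $\mathcal E$.

**Proposition 2.** *$\{f\in\mathcal I_X\cap\mathcal I_{\mathcal S}: f\text{ is odd}\}=\{0,\ u^*x_1\}=\mathcal I$.*

*Proof.* An odd function on $\{\pm1\}^2$ has the form $f(x)=ux_1+vx_2$. Put $T=Yf(X)=uA+vB$. Membership in $\mathcal I_X\cap\mathcal I_{\mathcal S}$ means that $\mathbb E\,g(T)$ is constant and $\mathbb E[Tg'(T)]=0$ over $\mathcal E$.

Set $\psi=g$ for the logistic loss, and $\psi(t)=g(t)-tg'(t)/2=(1-t)/2$ for the square loss. In both cases $\psi$ is strictly decreasing, and
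$$\mathbb E\,\psi(T)=(1-\beta)\,\mathbb E\,\psi(uA+v)+\beta\,\mathbb E\,\psi(uA-v)$$
is constant over $\mathcal E$. The two expectations on the right must then agree, which forces $v=0$. When $v=0$, the risks are automatically equal and stationarity reads $u\,r'(u)=0$. This proves the first equality.

The second equality is due to Kamath et al. (2021); we include a proof. A featurizer partitions the four inputs into cells. On each cell, the optimal prediction is a one-to-one function of the conditional odds of $Y=1$, so invariance means that these odds are constant over $\mathcal E$. A singleton $\{x\}$ has odds $\left(\frac{1-\alpha}{\alpha}\right)^{x_1}\left(\frac{1-\beta}{\beta}\right)^{x_2}$, which are strictly monotone in $\beta$.

The only partitions without singletons are those induced by a constant, by $x_1x_2$, by $x_1$, or by $x_2$. The first two features are independent of $Y$ and give $f=0$. The third gives $f=u^*x_1$. The fourth has odds $\left(\frac{1-\beta}{\beta}\right)^{x_2}$ and is not invariant. ∎
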